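# NEAR-OPTIMALITY OF A SEED METHOD FOR HERMITIAN POSITIVE DEFINITE SYSTEMS WITH SIMPLE EIGENVALUES AND MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the seed conjugate gradient (CG) method for $AX=B$ in exact arithmetic. Here $A$ is Hermitian positive definite of order $n$ with simple eigenvalues, and $B$ is any matrix with $N$ columns. We keep the recurrences of the method, which store no Krylov basis, and change only its schedule. The first seed is random and is run far past convergence, and the later seeds are solved to the tolerance $\epsilon/\gamma$. The parameter $\gamma$ must be at least an explicit polynomial in $n$, $N$, the condition number, and the inverse relative eigenvalue gap. We prove that, with probability at least $0.9$, the method brings all residuals down to $\epsilon$ with at most $8T+7$ matrix–vector products. Here $T$ is the number of products that the best adaptive randomized algorithm needs to reach the tolerance $\epsilon/\gamma^4$, for the same $B$, on complex Hermitian matrices with exactly the eigenvalues of $A$. One quantity governs both costs: the degree of a residual polynomial whose accuracy is a determinant formed from $B$. A block first seed extends the result to eigenvalues of bounded multiplicity. For real symmetric matrices the result holds, with larger constants, against algorithms that must also handle double eigenvalues.

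**Key words.** multiple right-hand sides, seed method, conjugate gradient method, superlinear convergence, matrix–vector complexity, lower bounds

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

Let $A$ be a Hermitian positive definite matrix of order $n$, and consider the systems

$$AX=B,\qquad B=[b^{(1)}\cdots b^{(N)}]. \tag{1}$$

We say that $X$ solves (1) to the tolerance $\epsilon$ if every column of $B-AX$ has norm at most $\epsilon$. Cost is measured by the number of products of $A$ with a vector. We ask how much of this cost the $N$ systems can share, and which method achieves the sharing.

There are two classical approaches. The block CG method of O'Leary [17] builds one Krylov subspace from all the right-hand sides; see [8] for a recent analysis. The projection methods of Parlett [18] and Saad [19] solve one system, the seed, and project the others onto its Krylov subspace. In the version of Smith, Peterson, and Mittra [22], each direction vector is used once and discarded, and the process restarts with a new seed until no system is left.

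Chan and Wan [6] identified two effects in this seed method. Later seeds converge faster than the first, and few restarts are needed when $B$ has low numerical rank. Their analysis does not bound the total cost. The first effect is proved only for the second seed. The second is expressed through Lanczos coefficients, which need not be small when a run has converged.

Abdel-Rehim, Morgan, and Wilcox [2] later found that repeated seeding can undo the first effect. They proposed seeding only once and running that seed past convergence, and they supported this with experiments. Erhel and Guyomarc'h [11] analyzed the reuse of one Krylov subspace for a second system. Recent experiments still give block CG a large advantage in the number of products [12].

The lower bounds for linear systems that we know of concern one right-hand side. Nemirovsky [16] treated deterministic algorithms. Randomized algorithms are treated in [5, 10, 21] for the worst matrix with a given condition number, and in [7] for the worst matrix with spectrum in a given set. In these randomized bounds, the dimension and the eigenvalue multiplicities are chosen to make the problem hard.

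In this paper we fix the eigenvalues, the dimension, and $B$. Let $\kappa$ be the condition number of $A$. Let $\delta$ be its relative gap, the least value of $1-\lambda/\lambda'$ over eigenvalues $\lambda<\lambda'$. Choose

$$\gamma\ge N(10n\kappa/\delta)^2,\qquad \tau=\epsilon/\gamma,\qquad L=\log\det(I+\tau^{-2}B^*B). \tag{2}$$

With $\lambda_i$ denoting the eigenvalues of $A$, define

$$E_m=\min_{\deg p\le m,\ p(0)=1}\ \max_i|p(\lambda_i)|,\qquad d(h)=\min\{m:E_m\le e^{-h}\},\qquad D=d(L+4\log\gamma). \tag{3}$$

Thus $D$ is the number of steps in which a polynomial iteration can reduce every single residual by the factor $\gamma^{-4}e^{-L}$. For $N$ orthonormal right-hand sides, $e^{-L}$ is about $\tau^{2N}$. We prove two statements in exact arithmetic.

1. If the eigenvalues are simple, a seed method that is given $\gamma$ solves (1) to the tolerance $\epsilon$ with at most $3D$ products, with probability at least $0.9$.
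2. Suppose that an adaptive randomized algorithm uses $T$ products and reaches the tolerance $\epsilon/\gamma^4$, with probability at least $1/2$, on the complex Hermitian matrices unitarily similar to $A$. Then $3D\le 8T+7$, even if the algorithm knows the eigenvalues.

Up to this change of tolerance, therefore, no block, deflation, or recycling method improves on the seed method by more than a constant factor, on any simple spectrum and for any $B$. We also compare the two costs at equal tolerances. The two effects described by Chan and Wan, suitably quantified, account for all the sharing that is possible.

Several ideas come from earlier work. The long first run is that of [2]. Meyer, Musco, and Musco [15] showed that a single vector can compete with a block in low-rank approximation, also with a logarithmic dependence on gaps. Thinning the zeros of a polynomial is a familiar device in potential theory [20]. Our determinant argument is related to the elliptical potential lemma [1]. The lower bound is in the spirit of the polynomial method [3]. It passes from solving a system to a question about the smallest eigenvalue, as in [5]. It also uses the fact that few products see only Fourier components of low rank, which appears over finite fields in [9].

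Section 2 gives the algorithm, and section 3 bounds its cost. Section 4 contains the lower bound and the main result, Theorem 4.5. Section 5 treats multiple eigenvalues and real matrices. Section 6 gives two examples, and section 7 concludes.

We use the following notation. The eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $z_i$, and $\nu\ge2$ of them are distinct. The singular values of $B$ are $\sigma_1\ge\sigma_2\ge\cdots$. We assume $\sigma_1>\epsilon$, since otherwise $X=0$ will do. We write $K_m(v)=\mathrm{span}\{v,Av,\dots,A^{m-1}v\}$. Gaussian vectors are standard, and real or complex according to the problem. Note that $1\le D\le\nu$ and $E_{m+m'}\le E_mE_{m'}$. In particular, $d(ch)\le c\,d(h)$ for positive integers $c$.

## 2. Single seed method with a long first run

Let $x^{(j)}$ and $r^{(j)}$ be the current approximate solution and residual of the $j$th system. Whenever CG produces a direction $v$ and the product $Av$, each active nonseed system is *projected* by

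$$c=\frac{v^*r^{(j)}}{v^*Av},\qquad x^{(j)}\leftarrow x^{(j)}+cv,\qquad r^{(j)}\leftarrow r^{(j)}-cAv. \tag{4}$$

This needs no further product. The algorithm is as follows.

```
Single Seed Method with a Long First Run

set x(j) = 0 and r(j) = b(j); all N systems are active
draw a Gaussian vector g
apply CG to Ay = g from y = 0, projecting by (4) at every step
    let M be the first step with residual norm <= exp(-L) ||g|| / γ^3
    stop after step 2M, or earlier if the residual vanishes
for k = 1, 2, ...                                       % kth restart
    deactivate every system with residual norm <= ε
    if no system is active, stop
    select any active system as seed
    apply CG to the seed from its current approximate solution,
        projecting by (4) at every step, until its residual norm is <= τ
end for
```

The recurrences are those of [6, 22]. Besides the solutions and residuals, the iteration keeps a fixed number of vectors. The seeds may be taken in any order, and the columns of $B$ are never orthogonalized or compressed. The only information needed about $A$ is a value of $\gamma$ that satisfies (2). The algorithm always ends with a solution to the tolerance $\epsilon$, and only its cost is random.

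## 3. Analysis of the single seed method

We show that all the restarts together take at most $M$ steps. The proof has three parts. The second half of the first run keeps all later residuals orthogonal to $K_M(g)$. From any such residual, CG converges at the average rate of the first $M$ steps. Finally, the logarithms of the reductions required of the seeds add up to at most $L$.

### 3.1. Orthogonality across restarts

The directions of one CG run are conjugate. Hence $m$ steps from a seed residual $r$ apply the Galerkin projection

$$r'\mapsto r'-AV(V^*AV)^{-1}V^*r' \tag{5}$$

to every active residual $r'$, including that of the seed. Here $V$ is a basis of $K_m(r)$; compare [6, Lemma 3.1]. In particular, all residuals are orthogonal to $K_{2M}(g)$ after the first run. Later runs destroy this orthogonality, but only by one dimension per step.

LEMMA 3.1. *Suppose that all active residuals are orthogonal to $K_l(g)$ and that a restart takes $m\le l$ steps. Then the new residuals are orthogonal to $K_{l-m}(g)$.*

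*Proof.* By (5), each residual changes by a combination of $Ar,\dots,A^mr$, where $r$ is the seed residual. For $i\le m$ we have $A^iK_{l-m}(g)\subset K_l(g)$. Since $A$ is Hermitian, $A^ir\perp K_{l-m}(g)$. □

### 3.2. Rate of convergence of the later seeds

We build a polynomial for a later seed by keeping an evenly spaced fraction of the Ritz values of the first run.

LEMMA 3.2. *Let $0<\theta_1\le\dots\le\theta_M$ and $\eta,\alpha\in(0,1]$. Put*

$$P(x)=\prod_{j=1}^M\max\{\eta,\ |1-x/\theta_j|\}. \tag{6}$$

*There is a polynomial $\varphi$ of degree $\lfloor\alpha M\rfloor$ with $\varphi(0)=1$ and $|\varphi(x)|\le\eta^{-1}P(x)^\alpha$ for all $x>0$.*

*Proof.* Let $e_j=\lfloor\alpha j\rfloor-\lfloor\alpha(j-1)\rfloor\in\{0,1\}$, and set $\varphi(x)=\prod_j(1-x/\theta_j)^{e_j}$. The fractional parts $F_j=\alpha j-\lfloor\alpha j\rfloor$ satisfy $F_0=0$ and $e_j-\alpha=F_{j-1}-F_j$.

Fix $x>0$ and let $\psi(\theta)=\log\max\{\eta,|1-x/\theta|\}$. Put $\theta_{M+1}=\infty$ and $\psi(\infty)=0$. Summation by parts gives

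$$\log|\varphi(x)|-\alpha\log P(x)\le\sum_{j=1}^M(e_j-\alpha)\psi(\theta_j)=\sum_{j=1}^MF_j\,[\psi(\theta_{j+1})-\psi(\theta_j)].$$

Since $0\le F_j<1$, the last sum is at most the total increase of $\psi$. The function $\psi$ is nonincreasing on $(0,x]$, and it rises monotonically from $\log\eta$ to $0$ on $[x,\infty]$. Its total increase is therefore $\log(1/\eta)$. □

The thinned polynomial may be very large at an eigenvalue whose Ritz value was dropped. The next lemma shows that a projected residual is correspondingly small there.

Assume that the eigenvalues are simple, that $\omega=\min_i|z_i^*g|>0$, and that $1\le M<n$. Let $p$ be the CG residual polynomial of degree $M$ for $g$. It is the orthogonal polynomial for the weights $|z_i^*g|^2$ at the points $\lambda_i$, normalized by $p(0)=1$. Its zeros $\theta_1<\dots<\theta_M$ are positive. Define $P$ by (6) with $\eta=\delta/2$, and put

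$$\rho=\frac{4\,\|p(A)g\|}{\delta^2\omega}. \tag{7}$$

LEMMA 3.3. *Under these assumptions, every $r\perp K_M(g)$ satisfies $P(\lambda_i)\,|z_i^*r|\le\rho\|r\|$ for all $i$.*

*Proof.* Call $\theta>0$ *near* $\lambda_i$ if $|1-\lambda_i/\theta|<\eta$. For such a $\theta$,

$$\frac{\lambda_l}{\theta}\le(1-\delta)(1+\eta)\le1-\eta\quad(l<i),\qquad \frac{\lambda_l}{\theta}\ge\frac{1-\eta}{1-\delta}\ge1+\eta\quad(l>i).$$

So $\theta$ is near no other eigenvalue. In particular, the points near $\lambda_i$ form an interval that contains no other eigenvalue.

There is an eigenvalue strictly between any two consecutive zeros of $p$. Otherwise $p(x)^2/((x-\theta_j)(x-\theta_{j+1}))$ would be nonnegative at all eigenvalues, and positive at one of them because $M<n$. This would contradict the orthogonality of $p$ to polynomials of lower degree. It follows that at most two zeros are near $\lambda_i$.

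If no zero is near $\lambda_i$, then $P(\lambda_i)=|p(\lambda_i)|\le\|p(A)g\|/\omega\le\rho$, and the claim holds.

Otherwise, divide $p$ by the factors $1-x/\theta_j$ with $\theta_j$ near $\lambda_i$, and call the quotient $f$. Then

$$\deg f<M,\qquad |f(\lambda_i)|\ge P(\lambda_i),\qquad |f(\lambda_l)|\le\eta^{-2}|p(\lambda_l)|\quad(\lambda_l\ne\lambda_i). \tag{8}$$

Hence $r^*f(A)g=0$. Separating the $i$th term of this inner product and applying the Cauchy–Schwarz inequality to the rest, we get

$$P(\lambda_i)\,\omega\,|z_i^*r|\le\Big|\sum_{l\ne i}f(\lambda_l)(r^*z_l)(z_l^*g)\Big|\le\eta^{-2}\|p(A)g\|\,\|r\|.\qquad□$$

THEOREM 3.4. *Under the assumptions of Lemma 3.3, let $r\perp K_M(g)$ and $0<\alpha\le1$. After $\lfloor\alpha M\rfloor$ steps of CG from the residual $r$, the residual norm is at most*

$$C\rho^\alpha\|r\|,\qquad C=2\sqrt{n\kappa}/\delta. \tag{9}$$

*Proof.* Normalize $\|r\|=1$, so that $|z_i^*r|\le|z_i^*r|^\alpha$. Lemmas 3.2 and 3.3 give

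$$|\varphi(\lambda_i)|\,|z_i^*r|\le\eta^{-1}\big(P(\lambda_i)|z_i^*r|\big)^\alpha\le\eta^{-1}\rho^\alpha.$$

Thus $\|\varphi(A)r\|\le\sqrt n\,\eta^{-1}\rho^\alpha$. CG minimizes the $A^{-1}$-norm of the residual, so its residual has Euclidean norm at most $\sqrt\kappa\,\|\varphi(A)r\|$. □

*Remark.* Unlike [6, Theorem 3.4], the bound (9) has no additive term and requires no choice of eigenvalues to be deflated. It also applies to the method of [2], which seeds only once. Up to the factors shown, every later system converges from its first step at the average rate of the first run.

### 3.3. Total reduction required of the seeds

The next result needs no assumption on the gaps and holds with or without the first run.

THEOREM 3.5. *Let $r_k$ be the residual of the seed at the beginning of the $k$th restart. For any order of the seeds,*

$$\sum_k\log\frac{\|r_k\|^2}{2\kappa\tau^2}\le L. \tag{10}$$

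*In particular, there are at most $L/\log(\gamma^2/(2\kappa))$ restarts.*

*Proof.* Let $R$ be the matrix of active residuals, and put

$$W=I+\lambda_1\tau^{-2}R^*A^{-1}R.$$

We use the inequalities $\|r\|^2/\kappa\le\lambda_1r^*A^{-1}r\le\|r\|^2$. Initially $\log\det W\le L$, and at all times $\log\det W\ge0$. Deactivating a system does not increase $\det W$, because every Schur complement of a matrix $W\succeq I$ is again $\succeq I$.

The map (5) is an orthogonal projection in the $A^{-1}$ inner product. So every run replaces $W$ by a matrix $W'\preceq W$. All eigenvalues of the pencil $(W,W')$ are then at least one, and their product is at least the largest of them. If the seed of the $k$th restart is column $j$, it follows that

$$\frac{\det W}{\det W'}\ge\frac{W_{jj}}{W'_{jj}}\ge\frac{\|r_k\|^2}{2\kappa\tau^2}.$$

Here $W'_{jj}\le2$, because the seed ends with residual norm at most $\tau$. Taking logarithms and summing gives (10). The last claim follows from $\|r_k\|>\epsilon=\gamma\tau$. □

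*Remark.* The bound on the number of restarts tends to $\operatorname{rank}B$ as $\gamma\to\infty$. It is a form of the rank principle of [6, section 3.3] that involves only the tolerances, $\kappa$, and the singular values of $B$.

### 3.4. Total cost

THEOREM 3.6. *Let the eigenvalues of $A$ be simple, and let (2) hold. With probability at least $1-2n\gamma^{-2/3}>0.9$, the method of section 2 uses at most $3D$ products.*

*Proof.* After $D$ steps, the relative CG residual for $g$ is at most $\sqrt\kappa E_D\le\gamma^{-3}e^{-L}$. Hence $M\le D$.

A Gaussian scalar has modulus below $t$ with probability at most $t$, and $\mathbb E\|g\|^2=n$. So, with the stated probability, $\omega\ge\gamma^{-2/3}$ and $\|g\|\le\gamma^{1/3}$. Assume both inequalities.

If $2M\ge n$, then $K_{2M}(g)$ is the whole space and the first run solves every system. Otherwise Theorem 3.4 applies, with

$$\rho\le4\delta^{-2}\gamma^{-2}e^{-L}\le e^{-L}.$$

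Put $\ell_k=\log(C\|r_k\|/\tau)>0$. Since $\|r_k\|/\tau>\gamma\ge2\kappa C$, each $\ell_k$ is at most the corresponding term of (10). Therefore $\sum_k\ell_k\le L$.

We show by induction that the $k$th restart takes at most $M\ell_k/L$ steps. If this holds for the earlier restarts, they took at most $M$ steps in all. Lemma 3.1 then gives $r_k\perp K_M(g)$. Apply Theorem 3.4 with $\alpha=\ell_k/L$. After $\lfloor M\ell_k/L\rfloor$ steps, the residual norm is at most $Ce^{-\ell_k}\|r_k\|=\tau$. This completes the induction.

The restarts thus take at most $M$ steps, and the total is at most $3M\le3D$. □

## 4. Lower bound for all algorithms

An *algorithm with $T$ products* chooses vectors $v_1,\dots,v_T\in\mathbb C^n$, receives their products with an unknown Hermitian matrix, and returns an output. Each choice, and the output, is a Borel function of the earlier answers and of internal random numbers. These functions may depend in any way on $B$, the tolerance, and the eigenvalues of $A$. They are defined for all possible answers, so the algorithm can also be run on a singular matrix. A *test* is an algorithm whose output is "accept" or "reject."

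We say that an algorithm *reaches the tolerance $\epsilon_0$ on the orbit of $A$* if it solves $UAU^*X=B$ to that tolerance with probability at least $1/2$, where $U$ is a Haar distributed unitary matrix. This holds in particular if it succeeds with probability at least $1/2$ on each matrix unitarily similar to $A$.

Our plan is to turn a solver into a test that almost never accepts a singular matrix. The acceptance probabilities of this test will be the values of a residual polynomial.

### 4.1. Acceptance probabilities are polynomials

Let $\Theta$ be a finite signed measure with compact support on the Hermitian matrices of order $n$. Call it *$t$-blind* if its image under $H\mapsto HV$ is zero for every $n\times t$ matrix $V$. For $t=0$ this means that its total mass is zero. We first show that adaptivity does not help against such a measure.

LEMMA 4.1. *Let $\Theta$ be $t$-blind, and let $a(H)$ be the probability that a test with $t$ products accepts $H$. Then $\int a\,d\Theta=0$.*

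*Proof.* By Fubini's theorem we may assume that the test is deterministic. The case $t=0$ is clear, and we use induction on $t$.

Let $v$ be the first query, and let $\xi$ be the image of $|\Theta|$ under $H\mapsto Hv$. Disintegrating $|\Theta|$ and restoring the sign gives $\Theta=\int\Theta_y\,d\xi(y)$. Each $\Theta_y$ is a finite signed measure with compact support in $\{H:Hv=y\}$.

Let $V'$ have $t-1$ columns, let $F$ be a monomial in the real and imaginary parts of the entries of $HV'$, and let $u$ be a bounded Borel function. Blindness for the matrix $[v\ \ V']$ gives

$$\int u(y)\Big[\int F(HV')\,d\Theta_y(H)\Big]d\xi(y)=\int u(Hv)F(HV')\,d\Theta(H)=0.$$

So the bracket vanishes for almost every $y$. Outside one null set, it vanishes for all monomials $F$ and all $V'$ with rational real and imaginary parts. By continuity it then vanishes for all $V'$.

A measure with compact support is determined by its moments. Hence $\Theta_y$ is $(t-1)$-blind for almost every $y$. Given the answer $y$, the rest of the test uses $t-1$ products. So $\int a\,d\Theta_y=0$ by induction, and we integrate over $y$. □

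We need four standard facts about the Schur polynomials $s_\mu$; see [13] and [14, Chapters I and VII]. Here $\mu$ is a partition with $\ell(\mu)\le n$ parts, and $s_\mu(Y)$ denotes $s_\mu$ evaluated at the eigenvalues of $Y$.

- (a) $(\operatorname{tr}Y)^m=\sum_{|\mu|=m}f^\mu s_\mu(Y)$, where the constants $f^\mu$ do not depend on $Y$.
- (b) $\mathbb E\,s_\mu(YU\Lambda U^*)=s_\mu(Y)s_\mu(\Lambda)/s_\mu(I)$ for Haar distributed unitary $U$.
- (c) $s_\mu(Y)=0$ if $\operatorname{rank}Y<\ell(\mu)$.
- (d) $s_\mu=\det(h_{\mu_a-a+b})_{a,b\le\ell(\mu)}$, where the $h_j$ are the complete symmetric polynomials.

LEMMA 4.2. *Let $x_0,\dots,x_n$ be real. Let $\Lambda_i$ be the diagonal matrix of order $n$ formed from these numbers with $x_i$ left out. Let $a_i$ be the probability that a given test with $t$ products accepts $U\Lambda_iU^*$. Then there is a real polynomial $F$ of degree at most $2t$ with $F(x_i)=a_i$ for all $i$.*

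*Proof.* It suffices to show that $\sum_ic_ia_i=0$ for every real vector $(c_i)$ such that $\sum_ic_iq(x_i)=0$ for all polynomials $q$ of degree at most $2t$. Fix such a vector. Let $\Theta=\sum_ic_i\Theta_i$, where $\Theta_i$ is the distribution of $U\Lambda_iU^*$. By Lemma 4.1, we need only show that $\Theta$ is $t$-blind.

The generating function of the $h_j$ gives

$$h_j(\Lambda_i)=h_j(x_0,\dots,x_n)-x_i\,h_{j-1}(x_0,\dots,x_n).$$

By (d), $s_\mu(\Lambda_i)$ is therefore a polynomial in $x_i$ of degree at most $\ell(\mu)$, with coefficients independent of $i$. So $\sum_ic_is_\mu(\Lambda_i)=0$ whenever $\ell(\mu)\le2t$.

Let $Y$ be Hermitian of rank at most $2t$. By (a), (b), and (c),

$$\int(\operatorname{tr}YH)^m\,d\Theta(H)=\sum_{|\mu|=m,\ \ell(\mu)\le2t}f^\mu\,\frac{s_\mu(Y)}{s_\mu(I)}\sum_ic_is_\mu(\Lambda_i)=0$$

for every $m\ge0$. Hence $\int\exp(\sqrt{-1}\operatorname{tr}YH)\,d\Theta(H)=0$.

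Now let $V$ and $Z$ be $n\times t$ matrices. Then $\operatorname{Re}\operatorname{tr}(Z^*HV)=\operatorname{tr}YH$ with $Y=(VZ^*+ZV^*)/2$, which has rank at most $2t$. So the image of $\Theta$ under $H\mapsto HV$ has zero Fourier transform, and it vanishes. □

### 4.2. From a solver to a residual polynomial

For a tolerance $\epsilon_0$ and $1\le k\le\operatorname{rank}B$, put

$$Q_k=\prod_{j=1}^k\frac{nN\epsilon_0^2}{\sigma_j^2}. \tag{11}$$

The next theorem needs no assumption on gaps or multiplicities.

THEOREM 4.3. *If an algorithm with $T$ products reaches the tolerance $\epsilon_0$ on the orbit of $A$, then $E_{2(T+k)}\le2Q_k$ for $1\le k\le\operatorname{rank}B$.*

*Proof.* For $k=n$ the left side is zero, so let $k<n$. Let $u_j$ and $w_j$ be the left and right singular vectors of $B$. Consider the following test for an unknown matrix $H$. Run the algorithm to obtain $X$, compute the $k$ products $H(Xw_j)$, and accept if

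$$\|(B-HX)w_j\|\le\sqrt N\,\epsilon_0,\qquad j=1,\dots,k. \tag{12}$$

This test uses $T+k$ products. It accepts whenever $X$ solves $HX=B$ to the tolerance $\epsilon_0$.

Apply Lemma 4.2 with $x_0=0$ and $x_i=\lambda_i$. The matrix $\Lambda_0$ has the eigenvalues of $A$, so $a_0\ge1/2$.

For $i\ge1$, the matrix $H=U\Lambda_iU^*$ has a null vector $z$ that is uniformly distributed on the unit sphere. Whatever $X$ is, $z^*(B-HX)w_j=\sigma_jz^*u_j$. So (12) implies that $|z^*u_j|^2\le N\epsilon_0^2/\sigma_j^2$ for all $j\le k$. The variables $y_j=|z^*u_j|^2$ have the joint density

$$(n-1)(n-2)\cdots(n-k)\,(1-y_1-\dots-y_k)^{n-k-1}\le n^k$$

on the simplex. Hence $0\le a_i\le Q_k$.

The polynomial $F/F(0)$ has degree at most $2(T+k)$, equals one at zero, and has modulus at most $2Q_k$ at every eigenvalue. □

We now remove the additive term $k$ by limiting the number of singular vectors that the test checks.

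THEOREM 4.4. *Let (2) hold, with eigenvalues of any multiplicity. If an algorithm with $T$ products reaches the tolerance $\epsilon_0=\epsilon/\gamma^4$ on the orbit of $A$, then $3D\le8T+7$.*

*Proof.* Let $\zeta=\epsilon/\gamma^2$, and let $k_0\ge1$ be the number of singular values above $\zeta$. Put $k=\min\{k_0,\lceil D/8\rceil\}$. We claim that

$$4Q_k<E_{D-1}. \tag{13}$$

Note that $Q_k=(nN\gamma^{-4})^k\prod_{j\le k}(\zeta/\sigma_j)^2$.

Suppose first that $k=k_0$. Every factor $1+\sigma_j^2/\tau^2$ of $e^L$ is at most $(1+\gamma^{-2})\max\{1,\sigma_j^2/\zeta^2\}$. Since $\sigma_1>\tau$, the first factor is also at most $2\gamma^{-2}\sigma_1^2/\zeta^2$. At most $n$ factors differ from one, and $(1+\gamma^{-2})^n\le2$. Hence

$$e^L\le4\gamma^{-2}\prod_{j\le k_0}(\sigma_j/\zeta)^2.$$

It follows that $4Q_k\le16nN\gamma^{-6}e^{-L}\le\gamma^{-4}e^{-L}$. This is less than $E_{D-1}$ by the definition of $D$.

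Suppose next that $k=\lceil D/8\rceil$. For $m<\nu$, interpolate a polynomial of degree at most $m$ at $m+1$ distinct eigenvalues. Each Lagrange basis polynomial has modulus at most $\delta^{-m}$ at zero. Hence $E_m\ge\delta^m/(m+1)\ge(\delta/2)^m$. Since $D\le\nu$, condition (2) gives

$$4Q_k\le(4nN\gamma^{-4})^k\le(\delta/2)^{8k}\le(\delta/2)^D<E_{D-1}.$$

This proves (13). By Theorem 4.3, $E_{2(T+k)}<E_{D-1}$, and so $D\le2(T+k)$. Since $k\le(D+7)/8$, we obtain $3D\le8T+7$. □

### 4.3. Near-optimality of the seed method

THEOREM 4.5. *Let $A$ be Hermitian positive definite with simple eigenvalues, let $B$ be any matrix with $\sigma_1>\epsilon$, and let (2) hold. In exact arithmetic, the method of section 2 solves (1) to the tolerance $\epsilon$. With probability at least $0.9$, its number $S$ of products satisfies both of the following bounds.*

(i) *If some algorithm with $T$ products reaches the tolerance $\epsilon/\gamma^4$ on the orbit of $A$, then*

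$$S\le8T+7.$$

(ii) *Let $k=\operatorname{rank}B$, and assume that $\beta=\log(\sigma_k^2/(2nN\epsilon^2))>0$. If some algorithm with $T$ products reaches the same tolerance $\epsilon$ on the orbit of $A$, then*

$$S\le6\,\Big\lceil1+\frac{7\log\gamma}{\beta}\Big\rceil\,(T+k).$$

*Proof.* By Theorem 3.6, $S\le3D$ with the stated probability. Part (i) is then Theorem 4.4.

For (ii), put $\beta_j=\log(\sigma_j^2/(2nN\epsilon^2))\ge\beta$ for $j\le k$, and let $h=\sum_j\beta_j$. With $\epsilon_0=\epsilon$ we have $2Q_k\le e^{-h}$. So $d(h)\le2(T+k)$ by Theorem 4.3. Since $\sigma_j>\tau$ for $j\le k$,

$$\log(1+\sigma_j^2/\tau^2)\le\beta_j+\log(4nN\gamma^2)\le\beta_j+3\log\gamma.$$

Thus $L+4\log\gamma\le\sum_j(\beta_j+7\log\gamma)\le ch$, where $c=\lceil1+7\log\gamma/\beta\rceil$. It follows that $D\le c\,d(h)\le2c(T+k)$. □

*Remarks.*

1. In (ii), the factor in front of $T+k$ is $O(\log\gamma)$ once $\beta\ge1$. It equals $12$ once $\beta\ge7\log\gamma$.
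2. Block CG takes the same number of steps for $(UAU^*,B)$ as for $(A,U^*B)$. So the theorem compares the seed method with block CG on the matrix $A$ itself, when the right-hand sides have a random complex orientation. The same holds for any method that commutes with unitary changes of basis.

## 5. Block first seed and real matrices

### 5.1. Multiple eigenvalues

One seed sees only one direction in each eigenspace. If the multiplicities are at most $s$, we change the first run as follows. Draw an $n\times s$ Gaussian matrix $G$ with first column $g$. Determine $M$ by running CG on $g$ as before, without projecting. Then project all systems onto the block Krylov subspace $K_{2M}(G)$, using $2M$ steps of block CG [6, 17] and dropping dependent directions. The restarts are unchanged.

THEOREM 5.1. *Let all multiplicities be at most $s$, where $s\ge2$, and let $\gamma\ge N(10sn\kappa/\delta)^2$. With probability at least $0.9$, the block method solves (1) to the tolerance $\epsilon$ with at most $(2s+2)D$ products.*

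*Proof.* For each distinct eigenvalue $\lambda$, let $Z_\lambda$ be an orthonormal basis of its eigenspace. Each $G^*Z_\lambda$ is a Gaussian matrix with $s$ rows and at most $s$ columns. Let $\omega$ now denote the least singular value among these matrices.

If $\omega<t$, then a column of one of these matrices lies within $\sqrt s\,t$ of the span of its other columns. This has probability at most $n\sqrt s\,t$. So, with probability at least $1-3ns\gamma^{-2/3}>0.9$,

$$\omega\ge\gamma^{-2/3},\qquad\min_\lambda\|Z_\lambda^*g\|\ge\gamma^{-2/3},\qquad\|G\|_F\le\gamma^{1/3}.$$

Assume these inequalities. If $M\ge\nu$, then $K_{2M}(G)$ is the whole space and no restart is needed. Otherwise, the CG polynomial $p$ of $g$ satisfies $\|p(A)\|\le\gamma^{-2}e^{-L}$, and hence

$$\rho:=4\delta^{-2}\|p(A)\|\,\|G\|/\omega\le e^{-L}.$$

We claim that $P(\lambda)\|Z_\lambda^*r\|\le\rho\|r\|$ for every $r\perp K_M(G)$. If no zero of $p$ is near $\lambda$, then $P(\lambda)\le\|p(A)\|\le\rho$. Otherwise, the construction in Lemma 3.3, applied to the $\nu$ distinct eigenvalues, gives a polynomial $f$ satisfying (8). From $G^*f(A)r=0$ we get

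$$P(\lambda)\,\omega\,\|Z_\lambda^*r\|\le\|f(\lambda)G^*Z_\lambda Z_\lambda^*r\|\le4\delta^{-2}\|G\|\,\|p(A)\|\,\|r\|,$$

which proves the claim.

The proof of Theorem 3.4 now applies with $\|Z_\lambda^*r\|$ in place of $|z_i^*r|$. Lemma 3.1 holds for each column of $G$, and Theorem 3.5 is unchanged. As in Theorem 3.6, the restarts take at most $M\le D$ steps. The total is at most $M+2sM+M$. □

Theorem 4.4 allows multiple eigenvalues. So Theorem 4.5(i) holds for the block method with the bound $(2s+2)(8T+7)/3$.

### 5.2. Real symmetric matrices

The upper bounds above hold in real arithmetic, but Lemma 4.2 uses the unitary group. We obtain a real lower bound by allowing double eigenvalues.

THEOREM 5.2. *Let $A$ and $B$ be real, let the multiplicities of $A$ be at most two, and let (2) hold. Consider the real symmetric matrices of order $n$ whose eigenvalues are among those of $A$, each with multiplicity at most two. Suppose that an algorithm with $T$ real products reaches the tolerance $\epsilon_0=\epsilon/\gamma^4$, with probability at least $1/2$, on each of these matrices. Then $D\le8T+9$.*

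*Proof.* Take $k$ as in the proof of Theorem 4.4, and put $m=2(T+k)$. It suffices to show that

$$E_{2m+1}\le4Q_k. \tag{14}$$

Indeed, (13) then gives $D\le4(T+k)+1$, and $k\le(D+7)/8$ finishes the proof. If $n\le2m+1$, the left side of (14) is zero. So let $n\ge2(m+1)$, which implies $\nu\ge m+1$.

The real polynomials of degree at most $m$ with value one at zero form an affine space of dimension $m$. By Helly's theorem, there is a set $\Sigma$ of $m+1$ distinct eigenvalues on which each of these polynomials attains a modulus of at least $E_m$. Choose a diagonal matrix $\Delta$ of order $n-2(m+1)$ from the eigenvalues outside $\Sigma$, using each at most twice. This is possible because $n\le2\nu$.

Given a complex Hermitian matrix $H$ of order $m+1$, draw a Haar distributed orthogonal matrix $O$ and put

$$\widetilde H=O\left(\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{bmatrix}\oplus\Delta\right)O^T.$$

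A real product with $\widetilde H$ costs one complex product with $H$. So running the algorithm and the check (12) on $\widetilde H$ is a test for $H$ with $T+k$ products.

If $H$ has spectrum $\Sigma$, then $\widetilde H$ belongs to the stated class, and the test accepts with probability at least $1/2$.

If $H$ is singular, then $\widetilde H$ has a null vector $z$ that is uniform on the real unit sphere. Acceptance implies $|z^Tu_j|\le\sqrt N\epsilon_0/\sigma_j$ for $j\le k$. Since $k\le n-2$, these $k$ coordinates have a joint density bounded by

$$\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\le\Big(\frac n{2\pi}\Big)^{k/2}.$$

So the test accepts with probability at most $\sqrt{Q_k}$.

Lemma 4.2, applied in order $m+1$ to the points $\{0\}\cup\Sigma$, now gives $E_m\le2\sqrt{Q_k}$. Hence $E_{2m+1}\le E_m^2\le4Q_k$. □

Against such algorithms, the bound of Theorem 3.6 is at most $24T+27$, and that of Theorem 5.1 with $s=2$ is at most $48T+54$.

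## 6. Examples

We evaluate the bounds for the two kinds of right-hand sides considered in [6].

*Example 1 (unrelated right-hand sides).* Let $A=\operatorname{diag}(1,\dots,n)$, let $B$ have $N$ orthonormal columns, and let $\epsilon\le n^{-2}$. The superlinear convergence of CG for this spectrum is studied in [4]. We may take $\gamma=100Nn^6$, so $L$ has order $N\log(1/\epsilon)$.

The orthonormal discrete Chebyshev polynomials $q_j$ on $\{1,\dots,n\}$ [23, section 2.8] satisfy $q_j(0)^2=\frac{2j+1}{n}\prod_{i=1}^j\frac{n+i}{n-i}$. For $m<n$ their sum telescopes:

$$J_m:=\sum_{j=0}^mq_j(0)^2=\prod_{j=0}^m\frac{n+1+j}{n-j}-1,\qquad\frac1{nJ_m}\le E_m^2\le\frac1{J_m}.$$

The quantity $\log(1+J_m)$ is at least $(m+1)^2/(2n)$, and it is at most $2(m+1)^2/n$ when $m\le n/2$. So $d(h)$ has order $\min\{n,\sqrt{nh}\}$ for $h\ge\log n$. With probability at least $0.9$, the seed method therefore uses

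$$O\big(\min\{n,\ \sqrt{nN\log(1/\epsilon)}\}\big)$$

products. By the proof of Theorem 4.5(ii), $T+N$ has at least this order for every algorithm that reaches the same tolerance on the orbit of $A$. The cost grows like $\sqrt N$ until it reaches order $n$, although the right-hand sides are orthogonal.

For $n=100$, Chan and Wan report 55 steps of CG and 40 steps of block CG with two columns. The ratio of the costs, $80/55$, is close to $\sqrt2$.

*Example 2 (smooth dependence on a parameter).* Let $b^{(j)}=b(t_j)$ with $t_j\in[-1,1]$, where $b$ is analytic and bounded in a complex neighborhood of the interval. Polynomial approximation gives $\sigma_j\le c\sqrt N\,\vartheta^j$, with constants $c$ and $\vartheta<1$ that depend only on the neighborhood and the bound. For $\epsilon\le1$ it follows that $L=O(\log^2(\gamma/\epsilon))$.

For any $A$ with simple eigenvalues, the bound of Theorem 3.6 is then $3\,d(O(\log^2(\gamma/\epsilon)))$. It depends on the number of samples only through $\log N$, and it does not depend on their spacing or order.

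## 7. Conclusion

For Hermitian positive definite matrices with simple eigenvalues, a seed method with a long first run uses at most a constant multiple of the products that any algorithm needs on the same spectrum at a polynomially smaller tolerance. Both costs are governed by the degree $D$. The eigenvalues enter through the convergence curve of a single system, and the right-hand sides enter through a determinant. The analysis also quantifies the loss from repeated seeding observed in [2]: each later step removes at most one dimension of the orthogonality gained from the first seed.

The results have three limitations. First, they count only products with $A$ and assume exact arithmetic. The tolerance of the first run is typically far below machine precision, and the experiments in [2] show that long seed runs need reorthogonalization in floating point. Second, the method needs an upper bound $\gamma$ that involves the eigenvalue gaps, and the constant for the block method grows with the multiplicity. Third, the real lower bound allows double eigenvalues. We have not proved it for real algorithms that are required to work only on one simple spectrum.
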